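\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=1.15in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\eta_\star}
\newcommand{\esp}{\eta_{\mathrm{sp}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Iteration bounds and convergence rates of criss-cross algorithms\\
for the spectral value set abscissa and radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner and Mitchell showed that their criss-cross algorithms converge to the
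$\eps$-spectral value set abscissa and radius. In this paper, we bound the number of
iterations. In exact arithmetic, for a system of order $n$ whose spectral value set has
extent $L$, and from a first estimate at least $s>0$ beyond the spectrum, the error is at most
$\delta\le s$ after $O(n^2\log(1+L/s))+\log_4(s/\delta)$ updates of the estimate. The implied
constant is absolute. We also prove that the convergence is Q-quadratic, with no
simplicity or nondegeneracy assumption. Both results apply to the original pseudospectral
algorithms as well. Finally, we construct systems and admissible root finders showing that,
for the abscissa algorithm, neither the factor $n^2$ nor the base $4$ can be improved.
\end{abstract}

\section{Introduction}

Consider a linear system with input and output,
\begin{equation}\label{eq:sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
or its discrete-time counterpart, with $A,E\in\C^{n\times n}$ and $E$ invertible.
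Fix $\eps>0$ with $\eps\|D\|<1$, where $\|\cdot\|$ is the spectral norm. The eigenvalues
that can be produced by feedback $u=\Delta y$ with $\|\Delta\|\le\eps$ make up the
\emph{$\eps$-spectral value set}. Its \emph{abscissa} (largest real part) and
\emph{radius} (largest modulus) measure robust stability in continuous and discrete time.
For $B=C=E=I$ and $D=0$, the set is the $\eps$-pseudospectrum of $A$.

Criss-cross methods compute these quantities by cutting the set with a vertical line or a
circle, and then searching outward from the midpoint of each cross section. Burke, Lewis,
and Overton \cite{BLO03a} introduced the method for the pseudospectral abscissa, and Mengi
and Overton \cite{MO05} adapted it to the radius. Both papers prove global convergence and,
under regularity assumptions at the maximizers, local quadratic convergence.
G\"urb\"uzbalaban and Overton \cite{GO12} later showed that rightmost and outermost points
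of pseudospectra are never critical points of the resolvent norm. Benner and Mitchell
\cite{BM19} extended the methods to spectral value sets and replaced the globally optimal
outward searches by cheaper root finding. Their convergence theorem
\cite[Theorem~7.1]{BM19} gives no rate, and they assume throughout that the largest singular
value of the transfer function is simple.

To our knowledge, no a priori bound on the number of iterations has been given for any of
these methods, although every iteration solves an eigenvalue problem of order $2n$.
Bisection \cite{BLO03b} has an obvious bound but converges only linearly. In the related
level-set method of Boyd and Balakrishnan \cite{BB90} for the $\mathcal L_\infty$ norm, the
level sets are nested, so the longest interval is halved at every step. Criss-cross sections
need not be nested. They can drift, split, and merge, and on a thin slanted ellipse the
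same procedure is arbitrarily slow.

In this work, we show that the analytic structure of spectral value sets limits such
behavior. Let $\es$ be the abscissa or radius, and let $\eta_0<\eta_1<\cdots$ be the
successive estimates, computed in exact arithmetic. Suppose that $\eta_0$ exceeds the
spectral abscissa or radius by at least $s>0$. Let $L$ be the diameter of the set in the
abscissa case and $2\pi\es$ in the radius case. We strengthen \cite[Theorem~7.1]{BM19} in
three ways.
\begin{enumerate}
\item For every $k$, we have $\es-\eta_k\le s\,4^{k_\star-k}$, where
$k_\star=200\,n^2\ln(1+L/s)$ (Theorem~\ref{thm:global}). No condition number or singular
value gap enters, and the bound holds whichever roots the searches return.
\item The convergence is finite or Q-quadratic, even if the largest singular value is
multiple or the boundary has zero curvature at the maximizers (Theorem~\ref{thm:quad}).
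This also removes the regularity assumptions from the rate theorems of \cite{BLO03a,MO05}.
\item For the abscissa algorithm, with root finders that meet the specification in
\cite{BM19}, the factor $n^2$ and the base $4$ are both optimal
(Theorems~\ref{thm:four} and~\ref{thm:square}).
\end{enumerate}
The halving argument and the midpoint estimate behind quadratic convergence are due to Boyd
and Balakrishnan \cite{BB90}; see \cite{MO21} for a general account and \cite{MV23} for a
related use in a two-parameter problem. The new ingredients are three geometric facts that
depend only on $n$ and the position of the spectrum. Cross sections are nested in an explicit
strip next to the optimum, the set contains an explicit disc at the optimum, and the cross
sections beyond the spectrum have large total harmonic measure.

In \S\ref{sec:prelim}, we fix notation and describe the iteration. The geometric results are
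proved in \S\ref{sec:geom}, the iteration bound in \S\ref{sec:global}, and quadratic
convergence in \S\ref{sec:quad}. We state the lower bounds in \S\ref{sec:lower}, conclude in
\S\ref{sec:end}, and give the two constructions in Appendix~\ref{app}.

\section{The transfer function and the criss-cross iteration}\label{sec:prelim}

Let $G(z)=C(zE-A)^{-1}B+D$, $g(z)=\|G(z)\|$, and $\gamma=\eps^{-1}$. The spectral value set
is the compact set
\[
\K=\sigma(A,E)\cup\{z\notin\sigma(A,E):g(z)\ge\gamma\};
\]
see \cite[Corollary~2.5]{BM19}. We treat the two problems together, using the following
notation.
\begin{center}
\begin{tabular}{lll}
\toprule
 & abscissa case & radius case\\
\midrule
point with coordinates $(x,y)$ & $x+\ii y$ & $xe^{\ii y/\es}$\\
$\es$ & $\max\{\Re z:z\in\K\}$ & $\max\{|z|:z\in\K\}$\\
$\esp$ & spectral abscissa of $(A,E)$ & spectral radius of $(A,E)$\\
$L$ & diameter of $\K$ & $2\pi\es$\\
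\bottomrule
\end{tabular}
\end{center}
In the radius case $y$ has period $L$, and distances in $y$ are measured modulo $L$. We write
$g(x,y)$ for $g$ in these coordinates, and $\Gamma_x$ for the line or circle on which $x$ is
fixed. We assume $R:=\es-\esp>0$, and note that $R\le L$. Finally, we fix a point
$z_\star\in\K$ with coordinates $(\es,y_\star)$. It satisfies $g(z_\star)=\gamma$.

\subsection{The level curve}

Off the spectrum, $\gamma$ is a singular value of $G(z)$ exactly when
\[
P(z):=|\det(zE-A)|^2\det\big(\gamma^2I-G(z)^*G(z)\big)
\]
vanishes. By taking a Schur complement, $P(z)$ is a nonzero constant times the determinant of
\begin{equation}\label{eq:big}
\begin{bmatrix}
zE-A&0&-B&0\\ 0&\bar zE^*-A^*&0&-C^*\\ C&0&D&-\gamma I\\ 0&B^*&-\gamma I&D^*
\end{bmatrix}.
\end{equation}
Hence $P(z)=Q(z,\bar z)$ for a polynomial $Q$ of degree $n$ in each variable. The coefficient
of $z^n\bar z^n$ is nonzero because $\|D\|<\gamma$. In particular,
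\begin{equation}\label{eq:2n}
\text{$P$ has at most $2n$ zeros on any straight line.}
\end{equation}
We call $x$ \emph{singular} if $P$ vanishes identically on $\Gamma_x$. This can happen only in
the radius case, and it implies $\Gamma_x\subset\K$.

\begin{lemm}\label{lem:graphs}
There is a set $X$ of at most $8n^2$ numbers, containing all singular values of $x$, with the
following property. Over any closed interval in $(\esp,\infty)\setminus X$, the zero set of $P$
consists of finitely many disjoint analytic graphs $y=y_i(x)$.
\end{lemm}
\begin{proof}
Let $q(x,\zeta)=Q(x+\ii\zeta,x-\ii\zeta)$ in the abscissa case and
$q(x,\zeta)=\zeta^nQ(x\zeta,x/\zeta)$ in the radius case. This polynomial has degree at most
$2n$ in each variable. Its real (respectively, unimodular) roots $\zeta$ are the zeros of $P$
on $\Gamma_x$. Let $q_0$ be the square-free part of $q$, and let $X$ be the set of real zeros
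of the resultant of $q_0$ and $\partial_\zeta q_0$ with respect to $\zeta$. The resultant is a
nonzero polynomial of degree at most $2n(4n-1)$, and it is divisible by the leading
coefficient of $q_0$. Off $X$, the roots of $q_0(x,\cdot)$ are therefore simple and analytic in
$x$. Since $P$ is real, the nonzero roots are symmetric about the real axis (respectively,
the unit circle). So a simple root can neither leave nor join that curve.
\end{proof}

\subsection{The iteration}

For nonsingular $x>\esp$, a \emph{cross section} is an interval of $y$-values between two
consecutive zeros of $P$ on $\Gamma_x$, in whose interior $g>\gamma$. These are the intervals
that \cite{BM19} obtains from a Hamiltonian or symplectic pencil.

\begin{defi}\label{def:cc}
A \emph{criss-cross sequence} is a sequence $\eta_0,\eta_1,\ldots$ in $(\esp,\es]$ that
increases strictly until it reaches $\es$, if it does, then stays constant, and satisfies:
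\begin{itemize}
\item[(C1)] in the radius case, each $\Gamma_{\eta_k}$ contains a point where $g=\gamma$;
\item[(C2)] if $\eta_k<\es$ is nonsingular, then for the midpoint $\psi$ of every cross section
on $\Gamma_{\eta_k}$, there is an $x\in(\eta_k,\eta_{k+1}]$ with $g(x,\psi)=\gamma$.
\end{itemize}
\end{defi}

In exact arithmetic, Algorithms~1 and~2 of \cite{BM19} generate such sequences, provided that
the result $\eta_0$ of the initial search exceeds $\esp$. This is automatic for a minimal
realization, since the search then starts at a pole of $G$. To see (C1) and (C2), recall that
their subroutine \texttt{fastSearch} visits the midpoints one at a time. At $\psi$, either
$g\le\gamma$ at the current estimate, so that a root of $g(\cdot,\psi)=\gamma$ has already been
reached or passed, or the estimate is increased to such a root. Globally optimal searches
also satisfy (C1) and (C2).

Progress is possible whenever $\eta_k<\es$, because $g>\gamma$ somewhere on $\Gamma_{\eta_k}$.
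Otherwise the maximum principle, applied to $\Re u^*Gv$ for top singular vectors $u,v$ of
$G(z_\star)$, would make this function equal to $\gamma$ up to infinity, contrary to
$\|D\|<\gamma$.

\begin{rema}\label{rem:sing}
At a singular radius below $\es$, Definition~\ref{def:cc} asks only for some increase.
Algorithm~2 of \cite{BM19} then searches in random directions, each of which succeeds with
positive probability. We do not count unsuccessful draws, which need no new eigenvalue
computation. Under the simplicity assumption of \cite{BM19}, this case never arises. Indeed,
the set where $g=\gamma$ would be nonempty, open, and closed in $\Gamma_{\eta_k}$,
contradicting the previous paragraph.
\end{rema}

\section{The geometry of spectral value sets}\label{sec:geom}

Our main tool is a reduction to scalar functions. Given $z_1\in\K\setminus\sigma(A,E)$, take
unit vectors with $G(z_1)v=g(z_1)u$ and put
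\begin{equation}\label{eq:h}
h(z)=g(z_1)-u^*G(z)v .
\end{equation}
This rational function vanishes at $z_1$. Its poles, counted with multiplicity, are among the
$n$ eigenvalues of $(A,E)$. Moreover,
\begin{equation}\label{eq:minor}
g(z)\ge g(z_1)-\Re h(z),
\end{equation}
and so $\Re h>0$ wherever $x>\es$.

\subsection{The set near its rightmost or outermost points}

\begin{lemm}\label{lem:scalar}
Let $h(w)$ be rational and finite at infinity, with $\Re h>0$ for $\Re w>0$. Suppose that $h$ has
at most $n$ poles, counted with multiplicity, all in $\Re w\le-R$.
\begin{enumerate}
\item[(a)] If $h(-d)=0$ and $0\le d\le R/(100n)$, then $\Re h'(-d)>0$.
\item[(b)] If $h(0)=0$, then $\Re h<0$ in the open disc with diameter $[-R/n,0]$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Rescale so that $R=10n$ and $d\le0.1$. Write $h(w)=(w+d)f(w)$, and let $\zeta_j$ and
$\lambda_j$ be the finite zeros and the poles of $f$. Put $p_j=(1-\zeta_j)^{-1}$ and
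$q_j=(1-\lambda_j)^{-1}$. Then $\sum|q_j|\le0.1$, and $\Re p_j\ge|p_j|^2$ because
$\Re\zeta_j\le0$. Let $\phi=\arg h(1)$ and
\[
\omega=\frac{h'(1)}{h(1)}=\frac1{1+d}+\sum p_j-\sum q_j .
\]
The Schwarz--Pick lemma gives $|h'(1)|\le\Re h(1)$. Therefore
\[
0.8+\sum|p_j|^2\le\Re\omega\le|\omega|\le\cos\phi\le1 .
\]
It follows that $\sum|p_j|^2\le0.2$, $|\phi|\le0.644$, and $|\Im\omega|\le0.6$. Now
\[
h'(-d)=f(-d)=f(1)\,\frac{\prod(1-(1+d)p_j)}{\prod(1-(1+d)q_j)},
\]
where $(1+d)|p_j|$ and $(1+d)|q_j|$ are all below $1/2$. Since
$|\log(1-t)+t|\le|t|^2$ for $|t|\le1/2$, the number $h'(-d)$ is nonzero and has an argument of
modulus at most
\[
|\phi|+1.1\,|\Im\omega|+1.21\Big(\sum|p_j|^2+\sum|q_j|^2\Big)\le0.644+0.66+0.255<\pi/2 .
\]

(b) By (a), $a=h'(0)$ is nonzero. It is real and positive because $\Re h>0$ in the right
half-plane. Let $\mu_j=1/\lambda_j$, so that $|\mu_j|\le1/R$, and write
$h(1/\zeta)=N(\zeta)/\prod(\zeta-\mu_j)$. The polynomial $N$ has leading coefficient $a$, and its
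degree is one less than that of the denominator. For real $t\ne0$, the solutions of
$h(1/\zeta)=\ii t$ are the roots of $\prod(\zeta-\mu_j)+(\ii/t)N(\zeta)$. All of them have
$\Re\zeta\le0$, and their sum is $\sum\mu_j-\ii a/t$. Hence each one satisfies
$\Re\zeta\ge\sum\Re\mu_j\ge-n/R$. By the open mapping theorem, the same bound holds for $t=0$.
So $\Re h(1/\zeta)$ has no zero in the half-plane $\Re\zeta<-n/R$, which also contains no pole.
It is negative for large negative $\zeta$, and thus in the whole half-plane. This half-plane is
the image of the stated disc under $\zeta=1/w$.
\end{proof}

Set $d_\circ=R/(100n)$. We call $\es-d_\circ\le x\le\es$ the \emph{final strip}.

\begin{theo}\label{thm:strip}
\begin{enumerate}
\item[(a)] Let $z_1=(x_1,y_1)\in\K$ lie in the final strip. Then $\Re\partial_xh(z_1)>0$ for
every function \eqref{eq:h}, and $g(x,y_1)>\gamma$ for $\es-d_\circ\le x<x_1$.
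\item[(b)] If $0<d<R/n$ and $(y-y_\star)^2<d\,(R/n-d)$, then $g(\es-d,y)>\gamma$.
\end{enumerate}
\end{theo}
\begin{proof}
Change the variable to
\[
w=z-\es-\ii y_1
\qquad\text{or}\qquad
w=(\es+\esp)\,\frac{ze^{-\ii y_1/\es}-\es}{ze^{-\ii y_1/\es}+\es}
\]
in the abscissa or radius case, respectively. The region $x>\es$ (with $\infty$ in the radius
case) becomes $\Re w>0$, and the eigenvalues are sent into $\Re w\le-R$. For $0\le d\le R$, the
point $(\es-d,y_1)$ is sent into $[-d,0]$, and $w$ increases with $x$ along this segment.

Lemma~\ref{lem:scalar}(a) now gives the first claim in (a). By \eqref{eq:minor}, a small
decrease of $x$ from any point of $\K$ in the strip strictly increases $g$. So the maximum of
$g(\cdot,y_1)$ over $[x,x_1]$, which is at least $\gamma$, is attained only at $x$. This proves
the second claim.

For (b), take $z_1=z_\star$. By Lemma~\ref{lem:scalar}(b) and \eqref{eq:minor}, $g>\gamma$ in the
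open disc whose diameter joins $(\es-R/n,y_\star)$ to $z_\star$. In the abscissa case, this is
the claim. In the radius case, the disc cuts from $\Gamma_{\es-d}$ an arc whose half-angle
$\theta$ satisfies, by the law of cosines,
\[
d\Big(\frac Rn-d\Big)=4(\es-d)\Big(\es-\frac R{2n}\Big)\sin^2\frac\theta2\le(\es\theta)^2 .
\qedhere
\]
\end{proof}

Part (a) is a quantitative form of the noncriticality theorem of \cite{GO12}. It holds in a
whole strip and for general systems.

\subsection{The size of the cross sections}

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $(A,E)$, let $\lambda_0=z_\star$, and let
$(x^{(j)},y^{(j)})$ be coordinates of $\lambda_j$. For $\esp<x<\es$, let $\omega_j$ be harmonic
measure on $\Gamma_x$ as seen from $\lambda_j$. In the abscissa case, $\pi\omega_j(I)$ is the
angle that the interval $I$ subtends at $\lambda_j$.

\begin{theo}\label{thm:angle}
If $\esp<x<\es$, then $\sum_{j=0}^n\omega_j(\K\cap\Gamma_x)\ge1$.
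\end{theo}

The proof uses the quadrature formula attached to a finite Blaschke product \cite{Cla72}. It is
a rational version of Babenko's theorem \cite{Bab84} that a trigonometric polynomial of degree
$n$ with mean zero is nonnegative on a set of measure at least $2\pi/(n+1)$.

\begin{proof}
Take \eqref{eq:h} with $z_1=z_\star$. Apply a M\"obius map that sends $\Gamma_x$ to the unit
circle and $z_\star$ to $0$. The eigenvalues go to points $1/\bar a_j$ with $|a_j|<1$. In the
new variable, $h(w)=wN(w)/\prod(1-\bar a_jw)$ with $\deg N\le n-1$. Let
\[
\mathcal B(w)=w\prod_{j=1}^n\frac{w-a_j}{1-\bar a_jw},\qquad|\tau|=1 .
\]
The equation $\mathcal B(\zeta)=\tau$ has $n+1$ simple roots. They are unimodular, and
$\zeta\mathcal B'(\zeta)=\tau|\mathcal B'(\zeta)|$ at each of them. The function
$h(w)/(w(\mathcal B(w)-\tau))$ has no other poles and is $O(w^{-2})$ at infinity. Its residues
therefore sum to zero, that is,
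\[
\sum_{\mathcal B(\zeta)=\tau}\frac{h(\zeta)}{|\mathcal B'(\zeta)|}=0 .
\]
So $\Re h(\zeta)\le0$ at one root at least, and by \eqref{eq:minor} this root lies in the image
$S$ of $\K\cap\Gamma_x$. Thus $\mathcal B$ maps $S$ onto the unit circle, which gives
$\int_S|\mathcal B'|\ge2\pi$. Finally,
\[
\frac{|\mathcal B'(\zeta)|}{2\pi}=\frac1{2\pi}\Big(1+\sum_{j=1}^n\frac{1-|a_j|^2}{|\zeta-a_j|^2}\Big)
\]
is the density of $\sum_j\omega_j$ on the unit circle.
\end{proof}

We will also need the estimate
\begin{equation}\label{eq:density}
\frac{d\omega_j}{dy}\le\frac1{|x-x^{(j)}|+|y-y^{(j)}|}.
\end{equation}
For a line, it follows from $t/(\pi(t^2+y^2))\le1/(t+|y|)$. For a circle, let $q<1$ be the ratio
of the smaller to the larger of $x$ and $x^{(j)}$, so that $\es(1-q)\ge|x-x^{(j)}|$. For
$|\theta|\le\pi$, we have $|e^{\ii\theta}-q|\ge\max\{1-q,(1+q)|\theta|/\pi\}$. Hence
\[
\frac{1-q^2}{2\pi|e^{\ii\theta}-q|^2}\le\frac{1+q}{2\pi|e^{\ii\theta}-q|}
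\le\frac{2+\pi}{2\pi}\cdot\frac1{1-q+|\theta|},
\]
and \eqref{eq:density} follows with $\theta=(y-y^{(j)})/\es$.

\section{Global convergence with an iteration bound}\label{sec:global}

\begin{theo}\label{thm:global}
Let $\{\eta_k\}$ be a criss-cross sequence for the abscissa or the radius, and let
$0<s\le\eta_0-\esp$. Then, for all $k\ge0$,
\[
\es-\eta_k\le s\,4^{k_\star-k},\qquad\text{where}\quad k_\star=200\,n^2\ln(1+L/s).
\]
In particular, $\es-\eta_k\le\delta$ as soon as $k\ge k_\star+\log_4(s/\delta)$.
\end{theo}

Write $\Lambda=\ln(1+L/s)\ge\ln2$ and $d_k=\es-\eta_k$. Let $k_0$ be the first index with
$d_k\le d_\circ$. We treat the steps before and after $k_0$ separately.

\subsection{Reaching the final strip}

\begin{prop}\label{prop:reach}
The index $k_0$ exists, and $k_0\le168\,n^2\Lambda$.
\end{prop}
\begin{proof}
The idea is that, in most steps, the level curve must sweep across half of every cross section,
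whereas by \eqref{eq:2n} it can pass each value of $y$ only $2n$ times.

Let $Y$ be the set of $y$-coordinates of points of $\K$, taken modulo $L$ in the radius case.
Put $s_0=d_\circ$ and $s_j=s$ for $j\ge1$. Define measures on $Y$ by
\[
d\mu_j=\frac{dy}{s_j+|y-y^{(j)}|},\qquad\mu=\sum_{j=0}^n\mu_j .
\]
Since $|y-y^{(j)}|\le L$ on $Y$, $R\ge s$, and $\ln(100n)\le7n\Lambda$,
\begin{equation}\label{eq:mass}
\mu(Y)\le2n\Lambda+2\ln(1+100nL/R)\le2n\Lambda+2\Lambda+14n\Lambda\le18n\Lambda .
\end{equation}

Consider a step $k$ with $d_k>d_\circ$. Call it \emph{regular} if $[\eta_k,\eta_{k+1}]$ misses the
set $X$ of Lemma~\ref{lem:graphs}. At most $16n^2\le24n^2\Lambda$ steps are not regular. Let
\[
Y_k=\{y\in Y:\ P(x,y)=0\text{ for some }x\in(\eta_k,\eta_{k+1}]\}.
\]
By \eqref{eq:2n}, each $y$ belongs to at most $2n$ of these sets, so
$\sum_k\mu(Y_k)\le36n^2\Lambda$. It suffices to show that $\mu(Y_k)\ge1/4$ for every regular
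step, since there are then at most $144n^2\Lambda$ such steps.

Let $I=[a,b]$ be a cross section on $\Gamma_{\eta_k}$ with midpoint $\psi$. Number the graphs of
Lemma~\ref{lem:graphs} in increasing order, extending them periodically in the radius case.
Then $a=y_i(\eta_k)$ and $b=y_{i+1}(\eta_k)$ for some $i$. By (C2), $\psi=y_l(x)$ for some $l$ and
some $x\in(\eta_k,\eta_{k+1}]$. If $l\le i$, then $y_i(x)\ge\psi$, and so $(a,\psi]\subset Y_k$ by
the intermediate value theorem. If $l\ge i+1$, then $[\psi,b)\subset Y_k$ in the same way. Thus
$Y_k$ contains one half $I'$ of $I$.

Fix $j$ and let $t=|I|/(s_j+\operatorname{dist}(y^{(j)},I))$. Since $|\eta_k-x^{(j)}|\ge s_j$,
estimate \eqref{eq:density} gives $\omega_j(I)\le\min\{1,t\}$. On the other hand,
\[
\mu_j(I')\ge\frac{|I|/2}{s_j+\operatorname{dist}(y^{(j)},I)+|I|}=\frac t{2(1+t)}
\ge\frac14\min\{1,t\}\ge\frac14\,\omega_j(I).
\]
The cross sections have disjoint interiors and cover $\K\cap\Gamma_{\eta_k}$ up to finitely many
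points. Summing over $I$ and $j$ and applying Theorem~\ref{thm:angle} gives $\mu(Y_k)\ge1/4$.
\end{proof}

\subsection{Inside the final strip}

\begin{prop}\label{prop:halve}
For all $k\ge0$, we have $d_k\le2n(L^2/R)\,4^{k_0-k}$.
\end{prop}
\begin{proof}
For $k\le k_0$, this follows from $d_k\le R\le L$. For $k\ge k_0$ with $d_k>0$, let $J_k$ be the
component of $\{y\in\R:g(\eta_k,y)>\gamma\}$ that contains $y_\star$. It exists by
Theorem~\ref{thm:strip}(b), which also gives
\begin{equation}\label{eq:width}
|J_k|^2\ge4d_k(R/n-d_k)\ge2d_kR/n .
\end{equation}
We have $|J_k|\le L$, using (C1) in the radius case. By Theorem~\ref{thm:strip}(a),
$J_{k+1}\subset J_k$.

If $k>k_0$ and $d_k>0$, then $\eta_k$ is nonsingular. Otherwise $\Gamma_{\eta_k}\subset\K$, and
Theorem~\ref{thm:strip}(a) would give $g>\gamma$ on all of $\Gamma_{\eta_{k-1}}$, contrary to (C1).
So the zeros of $P$ divide the closure of $J_k$ into finitely many cross sections. By (C2) and
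Theorem~\ref{thm:strip}(a), none of their midpoints lies in $J_{k+1}$. Removing these midpoints
from $J_k$ leaves intervals of length at most $|J_k|/2$. Hence $|J_k|\le2^{k_0+1-k}L$, and
\eqref{eq:width} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We have $2nL^2/R\le s\cdot2n(L/s)^2$ and $\log_4\big(2n(L/s)^2\big)\le n/2+\Lambda/\ln2\le3n^2\Lambda$.
The two propositions thus give the result with $171$ in place of $200$.
\end{proof}

\begin{coro}
For the $\eps$-pseudospectral abscissa or radius of $A$, the algorithms of \cite{BM19} satisfy,
in exact arithmetic,
\[
\es-\eta_k\le\eps\,4^{k_\star-k},\qquad k_\star=200\,n^2\ln\big(1+2\pi(1+\|A\|/\eps)\big).
\]
\end{coro}
\begin{proof}
The initial search starts at an extreme eigenvalue, and $g>\gamma$ in the open disc of radius
$\eps$ about it. So we may take $s=\eps$. Also, $L\le2\pi(\|A\|+\eps)$.
\end{proof}

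\section{Quadratic convergence without regularity assumptions}\label{sec:quad}

\begin{theo}\label{thm:quad}
For every criss-cross sequence, there is a constant $c$, depending on the problem, such that
$\es-\eta_{k+1}\le c\,(\es-\eta_k)^2$ for all $k$.
\end{theo}
\begin{proof}
We may assume that $d_k>0$ for all $k$. Since $d_k\to0$, it suffices to consider large $k$.

The matrix $H(x,y)=\gamma^2I-G^*G$ is Hermitian and real analytic near $(\es,y_\star)$. A unit
vector $v$ in the kernel of $H(\es,y_\star)$ is a top right singular vector of $G(z_\star)$. With
$h$ the corresponding function \eqref{eq:h}, Theorem~\ref{thm:strip}(a) gives
\begin{equation}\label{eq:definite}
v^*\partial_xH(\es,y_\star)v=2\gamma\Re\partial_xh(z_\star)>0 .
\end{equation}
Extend $H$ holomorphically in $x$. We claim that, for real $y$ near $y_\star$, all roots $x$ of
$\det H(x,y)$ near $\es$ are real. If not, there are unit vectors $v_i\to v$ and points
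$(x_i,y_i)\to(\es,y_\star)$ with $\Im x_i\ne0$ and $H(x_i,y_i)v_i=0$. Then
\[
0=\Im v_i^*H(x_i,y_i)v_i=(\Im x_i)\,v_i^*\partial_xH(\Re x_i,y_i)v_i+O(|\Im x_i|^2).
\]
Dividing by $\Im x_i$ and passing to the limit contradicts \eqref{eq:definite}.

By \eqref{eq:2n} and the Weierstrass preparation theorem, $\det H$ is locally a nonvanishing
function times a monic polynomial in $x$. Rellich's theorem \cite[Theorem~5.1]{AKLM98} states
that, if a monic polynomial has real analytic coefficients in one real parameter and only real
roots, then its roots can be chosen real analytic. So near $z_\star$, the zero set of $P$ is a
finite union of graphs
\[
x=\es-\varphi_j(t),\qquad t=y-y_\star,
\]
with $\varphi_j$ analytic and $\varphi_j(0)=0$. These graphs lie in $\K$, so $\varphi_j\ge0$.

No $\varphi_j$ vanishes identically. Otherwise $\es$ would be singular, and
Theorem~\ref{thm:strip}(a) would give $g>\gamma$ on all of $\Gamma_{\eta_{k_0}}$, contrary to (C1).
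Each $\varphi_j$ therefore starts with a positive multiple of an even power of $t$. Consequently
\begin{equation}\label{eq:even}
\varphi(t):=\max_j\varphi_j(t)=at^{2\kappa}+O(|t|^{2\kappa+1})
\end{equation}
for some $a>0$ and integer $\kappa\ge1$, which are the same on both sides of $0$.

For small $d=d_k$, the zeros of $P$ on $\Gamma_{\eta_k}$ nearest to $y_\star$ on either side are
given by the nearest solutions of $\varphi(t)=d$, namely
\[
t_\pm=\pm(d/a)^{1/(2\kappa)}+O(d^{1/\kappa}).
\]
They bound a cross section, because $g(\eta_k,y_\star)>\gamma$. Its midpoint is $y_\star+t_0$ with
$t_0=O(d^{1/\kappa})$, and so $\varphi(t_0)=O(d^2)$. The point $(\es-\varphi(t_0),y_\star+t_0)$ lies in
$\K$. By Theorem~\ref{thm:strip}(a), the search from this midpoint meets no root before that
point. Now (C2) gives $d_{k+1}\le\varphi(t_0)=O(d_k^2)$.
\end{proof}

\begin{rema}\label{rem:filter}
The original methods \cite{BLO03a,MO05} discard the zeros of $P$ at which $\gamma$ is not the
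largest singular value. Their cross sections are then the closures of the components of
$\{g>\gamma\}$ on $\Gamma_x$. Theorems~\ref{thm:global} and~\ref{thm:quad} also hold under this
convention, with the following changes to the proofs.

On each irreducible component of the curve $P=0$, choose a minor of \eqref{eq:big} of largest
order that does not vanish identically there. It has degree at most $2n$. By B\'ezout's theorem,
these minors vanish on their components at no more than $4n^2$ points in total. Add the
$x$-coordinates of the real ones to $X$. In a regular step, the multiplicity of $\gamma$ as a
singular value is now constant along each graph, and hence so is the number of larger singular
values. The proof of Proposition~\ref{prop:reach} then applies to the graphs on which
$g=\gamma$, and $171$ becomes $183$. The proof of Proposition~\ref{prop:halve} is unchanged.
Finally, Theorem~\ref{thm:strip}(a) shows that $\{g>\gamma\}$ is given near $z_\star$ by
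$x<\es-\min_j\varphi_j(t)$. This minimum also has the form \eqref{eq:even}, and it replaces the
maximum in the last proof.
\end{rema}

\section{Lower bounds}\label{sec:lower}

The root finder in \cite[Definition~4.2]{BM19} may return any root of $g(\cdot,\psi)-\gamma$ that
lies to the right of its starting point and just after which this function is negative. We
call such roots \emph{admissible}. The two theorems below concern the abscissa algorithm
\cite[Algorithm~1]{BM19} in exact arithmetic, applied to minimal realizations with $\eps=1$.
We take $s=\eta_0-\esp$. The proofs are in Appendix~\ref{app}.

\begin{theo}\label{thm:four}
For each $n\ge5$, there is a constant $C_n$ with the following property. For all sufficiently
small $\delta>0$, there is a system of order at most $n$, with $C_n^{-1}\le s\le L\le C_n$, for which
the algorithm with the rightmost root returned by every search satisfies
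\[
\es-\eta_k>\delta\qquad\text{for all}\quad k\le\Big(1-\frac2{n-2}\Big)\log_4\frac1\delta-6 .
\]
\end{theo}

Hence the base $4$ in Theorem~\ref{thm:global} cannot be replaced by a larger absolute constant,
even if $k_\star$ is replaced by any other increasing function of $n$ and $L/s$. It also follows
that no bound of order $\log\log(1/\delta)$ holds uniformly, despite Theorem~\ref{thm:quad}.

\begin{theo}\label{thm:square}
There is a constant $c>0$ such that, for all sufficiently large $n$, there is a system of order
at most $n$, with $1\le s\le L\le20$, having the following property. Suppose that the searches
are ordered by decreasing Newton step, as in \cite[Subroutine~1]{BM19}, and that each returns
the smallest positive admissible root. Then $\es-\eta_k\ge1$ for all $k\le cn^2$.
\end{theo}

So, with $L/s$ bounded and over all admissible root finders, the worst-case number of iterations
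needed for a fixed small relative error is $\Theta(n^2)$.

\section{Conclusion}\label{sec:end}

In exact arithmetic and when started beyond the spectrum, the criss-cross algorithms need
$O(n^2\log(1+L/s))+\log_4(s/\delta)$ updates to reach error $\delta$, and they converge quadratically
without regularity assumptions. Our lower bounds use general systems and the abscissa
algorithm, and the $n^2$ example relies on searches that stop at very small holes in the set.
We have not determined the worst-case dependence on $n$ for pseudospectra or for globally
optimal searches. We also do not know whether the full product $n^2\log(1+L/s)$ is attained when
$L/s$ is large.

\appendix
\section{Proofs of Theorems~\ref{thm:four} and~\ref{thm:square}}\label{app}

\subsection{Proof of Theorem~\ref{thm:four}}

We construct a set whose right boundary has a long, almost vertical part next to a small bump.
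Let $\nu=n-2$, and let $f$ be the Pad\'e approximant of $e^{-z}$ with numerator degree $\nu-1$ and
denominator degree $\nu$. Then $f(z)=e^{-z}+O(z^{2\nu})$, and by Ehle's theorem \cite{Ehl73} the
poles of $f$ lie in $\Re z<0$. Choose $\beta\in(0,1)$ so that they lie in $\Re z<-\beta$.

Put $W(x,y)=1-|f(x+\ii y)|^2$. The numerator of $W(0,y)$ has degree $2\nu$, has a positive leading
coefficient, and is $O(y^{2\nu})$. It is therefore a positive multiple of $y^{2\nu}$. By the maximum
principle, $W>0$ on the closed right half-plane except at $0$, and $W\to1$ at infinity. Near the
origin, with some $c_0>0$,
\begin{equation}\label{eq:W}
W=1-e^{-2x}+\varrho(x,y),\qquad\varrho=O(|z|^{2\nu}),\qquad\varrho(0,y)=c_0y^{2\nu}(1+O(y)).
\end{equation}

For small $\sigma>0$, let $b_0=\sigma^{2/\nu}$ and
\[
G(z)=\begin{bmatrix}f(z)&\dfrac{\sigma(z+\ii\sigma)}{1+z}\\[2mm]0&\dfrac1{1+z}\end{bmatrix}
\oplus\frac{\beta/2}{z+\beta-\ii b_0}.
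\]
A minimal realization has order at most $\nu+2$, $\|D\|=\sigma$, and rightmost eigenvalue
$-\beta+\ii b_0$. The set $\K$ is bounded uniformly in $\sigma$. For $x>0$, both the last entry of $G$
and the determinant of the first block have modulus less than $1$. So only the largest singular
value can reach $1$. Expanding $\det(I-G^*G)$ shows that $1-g$ has the sign of
\[
F=W\cdot(2x+x^2+y^2)-\sigma^2\big(x^2+(y+\sigma)^2\big).
\]
Equivalently, it has the sign of $W-\sigma^2r$, where
\[
r=1+\frac{2\sigma y+\sigma^2-2x}{2x+x^2+y^2}.
\]

Define $x_1>\sigma^2/2$ by $1-e^{-2x_1}=\sigma^2$. For $x\ge x_1$ we have $r\le2$, so $W\le2\sigma^2$ at
points of $\K$. By \eqref{eq:W}, these points satisfy $x=O(\sigma^2)$ and $y=O(\sigma^{1/\nu})$. Within
this range and for $|y|\ge\sigma$, we have $x=o(|y|)$. Hence $\varrho\sim c_0y^{2\nu}$ and
$\partial_y\varrho\sim2\nu c_0y^{2\nu-1}$ as $\sigma\to0$. Also, with $x=\sigma^2X/2$ and $y=\sigma Y$,
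\begin{equation}\label{eq:limit}
\sigma^{-4}F\to X(X+Y^2)-(Y+1)^2
\end{equation}
uniformly on bounded sets, together with the $Y$-derivative.

Fix $x\in[x_1,0.6\sigma^2]$, so that $1\le X\le1.2$, and consider $y$ in the range above.
\begin{itemize}
\item For $y\le-\sigma$, we have $r<1$ and $W>\sigma^2$, so $F>0$.
\item For $-1\le Y\le4$, the limit in \eqref{eq:limit} has $Y$-derivative at most $-0.4$. It is
positive at $Y=-1$ and negative at $Y=4$. So $F$ has exactly one zero here.
\item For $y\ge4\sigma$, $W$ increases and $r$ decreases with $y$. So $F$ has exactly one zero here.
\end{itemize}
Thus $\Gamma_x$ carries a single cross section $[a(x),b(x)]$, with $-\sigma<a(x)<4\sigma<b(x)$.

No point of $\K$ has both $y\ge12\sigma$ and $x\ge0.6\sigma^2$, since there $r\le7/6$ while
$W\ge(1.2-o(1))\sigma^2$. At $(x_1,b_0)$, we have $W-\sigma^2=O(\sigma^4)$ and
$\sigma^2(r-1)\sim2\sigma^3/b_0$, so $F<0$. The initial search therefore gives
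$\eta_0\in(x_1,0.6\sigma^2)$ with $b(\eta_0)=b_0$.

Write $b_k=b(\eta_k)$. As long as the midpoint $(a(\eta_k)+b_k)/2$ is at least $12\sigma$, the next
estimate stays below $0.6\sigma^2$, and this midpoint becomes $b_{k+1}$. Then
$b_{k+1}+\sigma\ge(b_k+\sigma)/2$. Hence $\eta_k<0.6\sigma^2$ whenever $2^{-k}b_0\ge13\sigma$. On the other
hand, the limit in \eqref{eq:limit} is negative at $(X,Y)=(1.5,1)$, so $\es\ge0.75\sigma^2$. Taking
$\delta=\sigma^2/10$, we get $\es-\eta_k>\delta$ for
\[
k\le\log_2\frac{\sigma^{2/\nu-1}}{13}=\Big(1-\frac2\nu\Big)\log_4\frac1{10\delta}-\log_213 .
\]
This range contains the stated one, and $s\ge\beta$.\qed

\subsection{Proof of Theorem~\ref{thm:square}}

We build a set consisting of two horizontal channels, perforated by tiny holes that stop every
search. The holes are centered at common zeros of two harmonic functions of degree $O(N)$. That
there can be of order $N^2$ such zeros is the phenomenon behind Wilmshurst's example
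\cite{Wil98}. Throughout, $N$ is a large odd integer, $u=1/(6N^2)$, $w_0=1/100$, and implied
constants are absolute.

\paragraph{The centers of the holes.}
Each row of the following table defines a family in the channel $0<y<1$. Replacing $(\xi,\beta)$ by
$(\xi+3u,\beta+2)$ defines a second family, in the channel $2<y<3$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
type&$\xi$&$\beta$&$w$&$p$&$q$\\
\midrule
splitter&$0$&$1/2$&$w_0$&3&1\\
winner&$3u$&$1/4$&$w_0/2$&2&2\\
blocker&$2u$&$3/4$&$w_0/2$&1&1\\
blocker&$5u$&$1/8$&$w_0/4$&1&1\\
blocker&$5u$&$5/8$&$w_0/4$&1&1\\
\bottomrule
\end{tabular}
\end{center}
The \emph{centers} of a family are the points $\xi+6ul+\ii(\beta+2wj_l/N)$ for $l\in\mathbb Z$, where
$j_l\equiv l\pmod N$ and $|j_l|<N/2$. Neighboring centers at the same height are $1/N$ apart. If a
splitter in the lower channel has height $a$, the four other centers of that channel with the
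same $l$ have heights $a/2$, $(1+a)/2$, $a/4$, and $(2+a)/4$. The upper channel is a translate of the
lower one. This gives the following property.
\begin{itemize}
\item[($*$)] Each line $x=3u(k+1)$ contains exactly two centers, a splitter in one channel and a
winner in the other. They cut the channels into four intervals. Going right from the four
midpoints, one search meets a winner at distance $3u$, and the other three meet blockers at
distance $2u$.
\end{itemize}
For each family, put $\zeta=z-\xi-\ii\beta$ and
\[
\alpha_1=-\frac{\ii N\zeta}{2w},\qquad\alpha_2=\Big(N+\frac{\ii}{2w}\Big)\zeta,\qquad a_i=\Re\alpha_i .
\]
The centers are exactly the points with $a_1,a_2\in\mathbb Z$ and $|y-\beta|<w$. They satisfy
$|y-\beta|/w\le1-1/N$, while the other points with $a_1,a_2\in\mathbb Z$ satisfy $|y-\beta|/w\ge1+1/N$.

\paragraph{Five rational functions.}
For $2\le\kappa\le5$, let $\Omega_\kappa$ be the union of the following disjoint compact subsets of the
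Riemann sphere, which do not depend on $N$:
\begin{itemize}
\item the ten \emph{bands} $-1\le x\le2$, $|y-\beta|\le\kappa w$;
\item the \emph{gap} $-1\le x\le2$, $1-\kappa w_0\le y\le2+\kappa w_0$;
\item the \emph{outer piece}, consisting of $|z|\ge10$, the point $\infty$, and the points with
$-1\le x\le2$ and $y\notin(\kappa w_0,3-\kappa w_0)$.
\end{itemize}
Let $\vartheta=e^{-C_0N}$. We fix $C_0$ so large that $\sin\pi\alpha_1$, $\sin\pi\alpha_2$, and their first two
derivatives are bounded by $\vartheta^{-1/10}$ on a fixed neighborhood of the bands.

We now define analytic target functions $t_1,t_2,t_4,t_5$ near $\Omega_5$. They are zero wherever they
are not specified. On a band, let
\[
t_1=\vartheta^{-p}\sin\pi\alpha_1,\qquad t_2=-\ii\zeta/w,
\]
and let $\vartheta^{-q}\sin\pi\alpha_2$ be $t_5$ for a winner family and $t_4$ for any other family. On the
gap, let $t_2=-2\ii(z-3\ii/2)$, so that $\Re t_2=2y-3$. On the outer piece, let $\Re t_2$ be the bounded
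harmonic function outside the rectangle $[-3,3]\times[0,3]$ that equals $1$ on its horizontal sides
and $0$ on its vertical sides. We continue it across the horizontal sides by reflection. It lies
in $(0,1)$ outside the rectangle and exceeds $1$ inside. By Hopf's lemma, its $y$-derivative is
nonzero on the horizontal sides. Finally, let $t_3=0$ near $\Omega_3$, and let $t_3=2$ near the closure
of $\{-1\le x\le2\}\setminus\Omega_4$.

We use the Bernstein--Walsh theorem \cite[Chapter~IV]{Wal69} in the following form. Let $F$ be a
compact set with connected complement, $\lambda\notin F$, and $U$ a neighborhood of $F$. Then there are
$C_1$ and $\rho<1$ such that every bounded analytic $t$ on $U$ is within $C_1\rho^d\sup_U|t|$ on $F$ of a
polynomial of degree at most $d$ in $1/(z-\lambda)$.

Our two compact sets have connected complements, and the targets are $O(\vartheta^{-4})$ on fixed
neighborhoods. Taking $\lambda=-2+\ii/4$, we obtain such polynomials $h_1,\ldots,h_5$, of degree $d=O(N)$,
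with $|h_i-t_i|\le\vartheta^{10}$ on the respective sets. By Cauchy's estimates, the first two derivatives
of the errors are $O(\vartheta^{10})$ on $\Omega_2\cap\{0\le x\le1\}$. Let $h=(h_1,\ldots,h_5)^T$ and $v=\Re h\in\R^5$, and
let $|v|$ be the Euclidean norm.

\paragraph{The set $\{|v|\ge1\}$.}
We have $|v|<1$ for $|z|\ge10$ and at $\infty$, and $|v|>1$ at some point with $x=2$. Now let $0\le x\le1$.
Outside $\Omega_2$ we have $|v|>1$, because $|v_2|>1$ on $\Omega_5\setminus\Omega_2$ and $v_3>1$ outside $\Omega_4$. In
the gap and the outer piece of $\Omega_2$, the function $|v|^2$ is within $O(\vartheta^{10})$ of $(\Re t_2)^2$ in
$C^1$. So on each vertical line, $|v|$ crosses $1$ exactly four times in these pieces, within
$O(\vartheta^{10})$ of the channel edges $y=0,1,2,3$.

In a band, define the \emph{box} of a center by $|\Delta a_1|\le\vartheta^p$ and $|\Delta a_2|\le\vartheta^q$, where $\Delta$
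denotes the difference from the value at the center. Its \emph{core} is defined in the same way,
with exponents $p+\frac12$ and $q+\frac12$. Recall that
$\Re\sin\pi\alpha_i=\sin(\pi a_i)\cosh(\pi\Im\alpha_i)$. We obtain three facts.
\begin{enumerate}
\item Outside the boxes, $|v|>1$. Indeed, either one of the two sine components has modulus
greater than $1$, or the point is near an integer point that is not a center, and then $|v_2|>1$.
\item In the cores, $|v|<1$. There $|v_2|\le1-1/N+O(\vartheta)$, and the other components are $O(\vartheta^{1/3})$.
\item In each box, $|v|^2$ is strictly convex in $y$. There $|\partial_yv_1|\ge\vartheta^{-p}$, while
$|v|=O(\vartheta^{-1/10})$ and $|\partial_y^2v|=O(\vartheta^{-p-1/10})$, because $1\le q\le p$.
\end{enumerate}
By the third fact, $\{|v|\le1\}$ meets a vertical line within a box in at most one interval, and
$|v|<1$ in the interior of that interval.

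\paragraph{The system.}
For a large $M$ and then a small $\tau>0$, both chosen below, let
\[
T=\operatorname{diag}(1,1,1,1,1,M),\qquad
H=T\begin{bmatrix}-1&h^T\\h&-I_5\end{bmatrix}T,\qquad G=(I+\tau H)(I-\tau H)^{-1}.
\]
The McMillan degree of $H$, and hence of $G$, is at most $2d=O(N)$. The poles of $G$ tend to $\lambda$ as
$\tau\to0$. The Hermitian part $\widehat H$ of $H$ is obtained by replacing $h$ by $v$, and
\[
G^*G-I=4\tau(I-\tau H)^{-*}\widehat H(I-\tau H)^{-1}.
\]
By Sylvester's law of inertia, five singular values of $G$ are less than $1$, and $g-1$ has the sign
of $|v|-1$. Thus $\|D\|<1$, $L\le20$, and $\es\ge2$. In the strip $0\le x\le1$, the zeros of $P$ are exactly
the points where $|v|=1$.

Next we compute the Newton steps $-(g-1)/\partial_xg$, which order the searches. Where $|v|>1$, the
matrix $\widehat H$ has exactly one positive eigenvalue, say $m-1$. With $v'=(v_1,\ldots,v_4)$, it satisfies
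\[
m=\frac{|v'|^2}m+\frac{M^2v_5^2}{m-1+M^2}.
\]
On compact subsets of $\{|v|>1\}$ not containing $\lambda$, we have, in $C^1$,
\begin{equation}\label{eq:m}
\frac{g-1}{2\tau}\to m-1\quad(\tau\to0),\qquad
m\to m_\infty=\frac{v_5^2+\sqrt{v_5^4+4|v'|^2}}2\quad(M\to\infty).
\end{equation}
Consider a starting point within $O(\vartheta^2)$ of one of the midpoints in ($*$). Assume that its height
differs from that of the center ahead of it by $O(\vartheta^{p+1})$, where $p$ belongs to that center. Let
$\ell\in\{2u,3u\}$ be the distance in ($*$), and let $V$ be the component $v_4$ or $v_5$ that comes from
$\sin\pi\alpha_2$. At this point $\Delta a_2=-N\ell(1+o(1))$, and so
\[
|V|\ge\frac{\vartheta^{-1}}{2N},\qquad
\frac{\partial_xV}V=\pi N\cot(\pi\Delta a_2)+O(1)=-\frac{1+o(1)}\ell .
\]
All other components of $v$ are $O(1)$, with $x$-derivatives $O(N)$. By \eqref{eq:m}, $m_\infty$ and its
$x$-derivative are asymptotic to those of $|V|$ ahead of a blocker, and to those of $V^2$ ahead of a
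winner. The limiting Newton steps are therefore $2u(1+o(1))$ and $\frac32u(1+o(1))$, respectively.
For large $N$, we can thus choose $M$ and then $\tau$ so that the three blocker searches always come
before the winner search.

\paragraph{The iteration.}
We claim that, for $0\le k\le2N^2-2$, the estimate $\eta_k$ is the real part of a root in the box of the
winner on the line $x=3u(k+1)$. For small $\tau$, the initial search runs at a height so close to $1/4$
that it crosses the core of the winner $3u+\ii/4$. It meets no earlier box with $x\ge0$. This proves the
claim for $k=0$, and also gives $s\ge1$.

Suppose that the claim holds for some $k<2N^2-2$. Then $\eta_k=3u(k+1)+O(\vartheta^2)$. So $\Gamma_{\eta_k}$ crosses
the core of the splitter in ($*$), for which $q=1$. It meets no boxes other than those of this splitter
and the winner. Hence there are exactly four cross sections. The two midpoints next to the splitter
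have heights within $O(\vartheta^3)$ of those in ($*$), and the two next to the winner have heights within
$O(\vartheta^2)$. The Newton step estimates therefore apply, and each search line crosses the core of its
blocker or winner at the real part of the center.

The three blocker searches come first. On each of their lines, $g<1$ at $x=3u(k+1)+2u$, so the estimate
stays to the left of this value. The winner search then starts at a point where $g>1$, and the first
admissible root lies in the box of the next winner. This proves the claim.

Consequently $\eta_k\le1\le\es-1$ for $k\le2N^2-2$, while the order of the system is $O(N)$. Taking $N$ to be an
odd integer close to a sufficiently small multiple of $n$ proves the theorem.\qed

\end{document}
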